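# When Do Consistent Long Cycles Certify a Global Synchronization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cycle-based methods for group synchronization, such as LongSync, trust measurements whose cycles of a fixed length $c$ are consistent. Their guarantees presuppose a ground truth. We ask whether consistent $c$-cycles force a global solution to exist when the viewing graph is $G(n,p)$ and the measurements are arbitrary. For rotations, and for all linear groups of moderate dimension, the answer has a sharp threshold at $n^{c-2}p^{c-1}=\frac{c}{c-1}\log n$. Above it, the only false certificates are global twists by an involution, which occur for even $c$. The certificate is stable: up to this twist, the first iteration of LongSync determines the optimal weighted least squares cost within a constant factor, and within a factor close to $2$ when the inconsistency is small. It also survives heavy corruption. As soon as $n^{c-2}p^{c-1}\to\infty$, a fraction $\rho$ of consistent cycles yields a solution fitting a fraction $\rho/2-o(1)$ of the edges, and $1/2$ is optimal for even $c$.

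## 1. Introduction

Rotation synchronization estimates camera orientations from relative rotations measured along the edges of a viewing graph. Some measurements are grossly wrong, so many pipelines first test whether they compose to the identity around cycles. Sparse graphs have too few triangles for this test. Li, Shi and Lerman [19] therefore introduced LongSync, which efficiently aggregates the inconsistencies of all simple cycles of a given length $c$.

The theory of such methods starts from a ground truth, corrupts it, and shows that the cycles reveal the corruption. A user faces the converse question. *If LongSync reports that the $c$-cycles are consistent, or nearly so, must there be orientations that explain the data?*

On the complete graph, one can read off the orientations along paths from a fixed root. On a sparse graph this fails. For example, when $n^{-1/2+\varepsilon}\le p\le n^{-1/3-\varepsilon}$, every edge of $G(n,p)$ lies in many triangles, but the clique complex is not simply connected [1, 7]. There are then measurements, with values in its fundamental group, that pass every triangle test and have no global solution. A positive answer in this range must use some property of the group.

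We show that finite dimensionality suffices, for every cycle length and at the smallest possible density.

### 1.1 Related Work

Cycle tests were used to remove wrong measurements in [24]. Recovery guarantees were proved for cycle-edge message passing [18], for a quadratic programming variant [21] and for LongSync [19]. All of them assume a ground truth and enough clean cycles through each edge. Bandeira, Singer and Spielman [2] bound the optimal least squares cost of arbitrary measurements, using eigenvalues of the connection Laplacian rather than cycles.

The closest results concern the group $\mathbb Z_2$, where the exact form of our question asks what the $c$-cycles span in the cycle space. DeMarco, Hamm and Kahn [8] found the sharp threshold for triangles, and Baron and Kahn [4] for odd cycles. Dubroff and Kahn [10] treated all strictly 2-balanced graphs, including even cycles, where the parity obstruction already appears. For triangles, Kahle [15] treated rational coefficients. The exact question for $SO(2)$ and $c=3$ concerns the integer homology of the clique complex, which is studied in [25], and we claim no priority for that case.

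Noncommutative coefficients have been studied for random groups [17] and for complexes with independently sampled triangles [6, 16]. In those models the relations are sampled independently, whereas here only the edges are. Inequalities like our Theorem 3.2 are known as coboundary or cosystolic expansion [9, 16]. We know of no earlier result at the threshold density for $SO(3)$, even with $c=3$.

Our proofs borrow several ideas. Exposing a small subgraph first is central to [4, 8, 10], and optimizing labels against a sample comes from property testing [3, 12]. The rooted argument on the complete graph appears in [16]. Our local analysis is modeled on Garland's method [11], and our treatment of edges in few cycles follows that of low-degree vertices in [13].

### 1.2 Contributions of This Work

- We find the sharp threshold at which consistent $c$-cycles certify a global solution over a linear group, and we classify the false certificates above it.
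- We show that, for all measurements simultaneously, the average LongSync score is equivalent to the optimal synchronization cost with twists allowed. For small scores the ratio lies asymptotically between $c/2$ and $c$.
- We show that any constant fraction of consistent cycles certifies a partial solution, at the optimal density and, for even $c$, with the optimal constant.

## 2. Problem Formulation and Preliminaries

Fix $c\ge3$. Let $G=([n],E)\sim G(n,p)$, and let $\vec E$ contain both orientations of every edge. Put
$$\mu=n^{c-2}p^{c-1},\qquad \Delta=np .$$
Asymptotically, $\mu$ is the expected number of $c$-cycles through an edge, and $\Delta^{c-1}=n\mu$.

A *measurement* in a group $\mathcal G$ is any family $R=(R_{ij})_{(i,j)\in\vec E}$ with $R_{ji}=R_{ij}^{-1}$. It may be chosen after seeing $G$. We consider two settings, each with a bi-invariant metric $\mathcal D$.

- **(C) Chordal.** $\mathcal G$ is a fixed closed subgroup of $O(d)$, and $\mathcal D(g,h)=\sqrt{1-\operatorname{tr}(g^Th)/d}$.
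- **(H) Hamming.** $\mathcal G$ is a subgroup of $GL_d(\mathbb F)$ for some field $\mathbb F$, and $\mathcal D(g,h)=1_{g\ne h}$. The group, field and dimension may depend on $n$, provided $d^{2(c-1)}=o(\mu)$.

For $SO(3)$, the first setting measures squared errors and the second counts corrupted edges. Constants may depend on $c$, and in (C) also on $\mathcal G$. "With high probability" (w.h.p.) refers to $G$ as $n\to\infty$.

### 2.1 Notations and Definitions

A *tuple* is a sequence $L=(v_0,\dots,v_{c-1})$ of distinct nodes. We write $e_k=(v_k,v_{k+1})$, with indices modulo $c$. Let $\mathcal C$ be the set of tuples with all $e_k\in\vec E$. For $L\in\mathcal C$ put $R_L=R_{e_0}\cdots R_{e_{c-1}}$, and call $L$ *consistent* if $R_L=I$.

The symbols $\mathbb E_L$ and $\mathbb P_L$ refer to a uniform $L\in\mathcal C$. Thus $\mathbb P_L(e_0=(i,j))=w_{ij}/|\mathcal C|$, where $w_{ij}$ is the number of $c$-cycles through $ij$. We write $(n)_k=n(n-1)\cdots(n-k+1)$, and $\|\cdot\|$ for the operator norm.

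A *solution* is a measurement of the form $g_ig_j^{-1}$. A *twisted solution* is one of the form
$$g_iJg_j^{-1},\qquad g_i,J\in\mathcal G,\quad J^2=J^c=I .$$
All $c$-cycles of a twisted solution are consistent. For odd $c$ we must have $J=I$. For even $c$ and $\mathcal G=SO(3)$, $J$ may also be a half-turn, which any single odd cycle detects.

We compare the two quantities
$$\operatorname{Inc}(R)=\mathbb E_L\,\mathcal D^2(R_L,I),\qquad 
\operatorname{Opt}(R)=\min_{g,J}\ \mathbb E_L\,\mathcal D^2\big(R_{v_0v_1},\,g_{v_0}Jg_{v_1}^{-1}\big),$$
where the minimum is over twisted solutions. The cost $\operatorname{Opt}$ weights each edge by $w_{ij}$. If $\mu/\log n\to\infty$, then w.h.p. all weights are $(1+o(1))\mu$ [22], so it is the unweighted cost up to a factor $1+o(1)$.

### 2.2 Review of LongSync

LongSync [19] works in setting (C). Its score $s_{ij}^{(t)}$ is a weighted quadratic mean of $\mathcal D(R_L,I)$ over the $c$-cycles through $ij$. The weights are always positive and initially uniform. Hence all scores vanish exactly when all $c$-cycles are consistent, and
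$$\operatorname{Inc}(R)=\sum_{ij\in E}w_{ij}\big(s^{(0)}_{ij}\big)^2\Big/\sum_{ij\in E}w_{ij}.$$
One iteration therefore computes $\operatorname{Inc}(R)$.

## 3. Theory for Random Viewing Graphs

The following theorems hold in both settings.

**Theorem 3.1 (Sharp threshold).** *If $\mu\ge\log n$, then w.h.p. every measurement whose $c$-cycles are all consistent agrees with a twisted solution on all edges that lie in a $c$-cycle.*

*In particular, fix $\varepsilon>0$ and consider the property that every such measurement is a twisted solution. It holds w.h.p. if $\mu\ge(1+\varepsilon)\frac c{c-1}\log n$. For every nontrivial group, it fails w.h.p. if $\mu\le(1-\varepsilon)\frac c{c-1}\log n$ and $np\ge2\log n$.*

The positive part is the zero case of a stability estimate with no additive error.

**Theorem 3.2 (Stability).** *Let $\mu\ge\log n$. There is a constant $\kappa>0$ such that w.h.p. every measurement satisfies*
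$$\kappa\operatorname{Opt}(R)\le\operatorname{Inc}(R)\le c^2\operatorname{Opt}(R).\tag{1}$$
*For every $\eta>0$ there is $\delta>0$ such that w.h.p. every measurement with $\operatorname{Inc}(R)\le\delta$ satisfies*
$$(c/2-\eta)\operatorname{Opt}(R)\le\operatorname{Inc}(R)\le(c+\eta)\operatorname{Opt}(R).\tag{2}$$

The next theorem remains informative when most cycles are inconsistent.

**Theorem 3.3 (Heavy corruption).** *Let $\mu\to\infty$. W.h.p., for every measurement $R$ there are $g,h\in\mathcal G^n$ with*
$$\frac1{|\vec E|}\sum_{(i,j)\in\vec E}\mathcal D^2(R_{ij},g_ih_j^{-1})\le\operatorname{Inc}(R)+o(1),\tag{3}$$
*where $o(1)$ is uniform in $R$. In setting (H), if a fraction $\rho$ of the $c$-cycles is consistent, then some untwisted solution agrees with $R$ on a fraction at least $\rho/2-o(1)$ of the edges.*

**Proposition 3.4 (Optimality).** *Take $\mathcal G=SO(3)$ with the Hamming metric.*

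1. *Neither $c/2$ nor $c$ in (2) can be improved.*
2. *Let $c$ be even, $\mu\to\infty$, and $M\ge1$ a fixed integer. W.h.p. some measurement has $\rho\ge1/M-o(1)$, while no solution fits more than a fraction $1/(2M)+o(1)$ of its edges.*
3. *If $\mu$ tends to a positive constant, then (3) fails with probability bounded away from zero.*

| Reference | Group | Cycle length | Stated conclusion |
|---|---|---|---|
| [8] | $\mathbb Z_2$ | $3$ | exact |
| [4] | $\mathbb Z_2$ | odd | exact |
| [10] | $\mathbb Z_2$ | any | exact |
| [15] | $\mathbb Q$ | $3$ | exact |
| This work | $SO(d)$, linear groups | any | exact and stable |

*Table 1. Certification results at the sharp threshold.*

The main obstacle is that $R$ depends on $G$ and ranges over a continuum. We let the cycles vote for a label on every pair of nodes, including non-edges. The votes can be estimated from a vanishing fraction of the edges, so in finite dimension they have only $o(n^2p)$ degrees of freedom. Such a family cannot distinguish the edges of $G$ from arbitrary pairs, which transfers the problem to the complete graph and gives (3). A second-order expansion around an optimal twisted solution then removes the additive error. Full proofs are in the supplementary material.

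## 4. Conclusion

On a random viewing graph, consistent $c$-cycles certify a rotation synchronization as soon as they cover the edges, up to one half-turn twist for even $c$. The certificate tolerates noise and outliers without any model for either. We have not treated geometric viewing graphs or the bipartite graphs of distributed synchronization. We also do not know how fast the dimension may grow in setting (H).

---

# Supplementary Material

## A. Main Theory

### A.1 Tools

We use four published results.

**(T1)** [14, Theorem 2.14] Let $Y$ count the members of a family of edge sets that are present in a binomial random graph. Let $\Lambda$ be the expected number of ordered pairs of present members, possibly equal, that share an edge. Then $\operatorname{Var}Y\le\Lambda$, and for $0<\alpha<1$,
$$\mathbb P(Y\le\alpha\mathbb EY)\le\exp\big(-(1-\alpha+\alpha\log\alpha)(\mathbb EY)^2/\Lambda\big).$$

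**(T2)** [23] Let $S$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $b$, with $\|\mathbb ES\|\le\nu$. For $t\ge\nu$,
$$\mathbb P(\|S\|\ge t)\le N(e\nu/t)^{t/b}.$$
Also, if $\Delta\ge n^{1/(c-1)}$, Bernstein's inequalities show that with probability $1-n^{-\omega(1)}$ all degrees are $(1+o(1))\Delta$ and the adjacency matrix satisfies $\|A-\mathbb EA\|\le\Delta^{2/3}$.

**(T3)** [20] Over any field, polynomials in $s$ variables whose degrees sum to at most $a$ have at most $\binom{a+s}{s}$ patterns of vanishing.

**(T4)** [5, Section 3] Let $\zeta_f$ be independent Bernoulli variables, and let $\mathcal U$ be a finite family of vectors with entries in $[0,4]$. Let $S=\{f:\zeta_f=1\}$, and let $N$ be the number of distinct restrictions of $\mathcal U$ to $S$. Symmetrization and the finite class bound give
$$\mathbb E\max_{u\in\mathcal U}\Big|\sum_f(\zeta_f-\mathbb E\zeta_f)u_f\Big|\le8\,\mathbb E\sqrt{2|S|\log(2N)}.$$

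To treat both settings together, we embed $\mathcal G$ in an algebra. In (C), take the $d\times d$ matrices, with $\tau=\operatorname{tr}/d$ and $X^*=X^T$. In (H), take the group algebra $\mathbb R[\mathcal G]$, with $\tau$ the coefficient of the identity and $g^*=g^{-1}$.

Put $\langle X,Y\rangle=\tau(X^*Y)$, with norm $|X|$. In both cases $\tau(XY)=\tau(YX)$, and both $*$ and multiplication by a group element are isometries. For $g,h\in\mathcal G$,
$$|g|=1,\qquad\mathcal D^2(g,h)=1-\langle g,h\rangle=\tfrac12|g-h|^2,\qquad|(g-h)Y|\le K_0|g-h||Y|,\tag{4}$$
where $K_0=\sqrt d$ in (C) and $K_0=\sqrt2$ in (H).

For $1\le k\le c-1$, an ordered pair $e$ of distinct nodes and a graph $H$, let $\mathcal P^k_e(H)$ be the set of tuples with $e_k=e$ and $e_0,\dots,e_{k-1}\in H$. This set does not depend on whether $e\in H$.

**Lemma A.1.** *Let $H\sim G(n,q)$ with $n^{c-2}q^{c-1}\to\infty$. Then $Y=|\mathcal P_e^k(H)|$ has mean $(n-2)_{c-2}q^k$, and $\Lambda=o((\mathbb EY)^2)$.*

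The lemmas of this section are proved in Section B.

### A.2 Proof of Theorem 3.3

The *excess* of $R$ is the minimum over $g,h$ of the left side of (3), minus $\operatorname{Inc}(R)$. Choose $R$ as a function of $G$, with excess within $1/n$ of the supremum. It suffices to show that, for each $\eta>0$, this excess is w.h.p. at most $\eta$.

Fix a large integer $\ell$. In (C), round each $R_e$, $e\in\vec E$, to a fixed finite $1/\ell$-net of $\mathcal G$. This changes the excess by $O(1/\ell)$. We will not use $R_{ji}=R_{ij}^{-1}$ in that setting.

**Step 1: hybrid sums.** We will construct $\mathcal G$-valued functions $\Phi^{c-1},\dots,\Phi^1$ on all ordered pairs, in this order. For $1\le k\le c$ put
$$Z_k=\frac1{(n)_c\,p^k}\sum_{L:\ e_0,\dots,e_{k-1}\in\vec E}\mathcal D^2\big(R_{e_0}\cdots R_{e_{k-1}}\Phi^k_{e_k}\cdots\Phi^{c-1}_{e_{c-1}},\,I\big).$$
Lemma A.1 with $k=c-1$ shows that $|\mathcal C|/((n)_cp^c)\to1$ in probability. So $Z_c=\operatorname{Inc}(R)+o(1)$ w.h.p. We will prove
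$$\mathbb E(Z_k-Z_{k+1})_+\le2\ell^{-1/2}+o(1),\qquad1\le k\le c-1.\tag{5}$$

**Step 2: voting.** Let $\theta=d^{-1}\mu^{-1/(2c-2)}$, so that $d^2\theta\to0$ and $\theta^{c-1}\mu\to\infty$. Given $G$, form independent subgraphs $G^1,\dots,G^{c-1}$, each keeping every edge with probability $\theta$.

Suppose that $\Phi^j$ is defined for all $j>k$. The *vote* of $L\in\mathcal P_e^k(G)$ is
$$Y_L=\big(\Phi^{k+1}_{e_{k+1}}\cdots\Phi^{c-1}_{e_{c-1}}R_{e_0}\cdots R_{e_{k-1}}\big)^{-1}.$$
For each ordered pair $e$, sample $L_1,\dots,L_\ell$ independently and uniformly from $\mathcal P^k_e(G^k)$. With $m=(n-2)_{c-2}p^k$, define
$$F_e(h)=\frac1m\sum_{L\in\mathcal P^k_e(G)}\mathcal D^2(h,Y_L),\qquad\widehat F_e(h)=\frac1\ell\sum_{i=1}^\ell\mathcal D^2(h,Y_{L_i}).$$
Let $\Phi^k_e$ minimize $\widehat F_e$ over $\mathcal G$, with ties broken by a fixed rule. In (H), take the first most frequent sampled vote. If $\mathcal P_e^k(G^k)$ is empty, set $\widehat F_e\equiv1$ and $\Phi_e^k=I$.

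Put $u_e=\min\widehat F_e\in[0,2]$ and $\xi_e=\sup_h|F_e(h)-\widehat F_e(h)|$. By bi-invariance,
$$(n)_2Z_k=\sum_eF_e(\Phi_e^k)\le\sum_e(u_e+\xi_e),\qquad
(n)_2Z_{k+1}=\frac1p\sum_{e\in\vec E}F_e(R_e)\ge\frac1p\sum_{e\in\vec E}(u_e-\xi_e).\tag{6}$$

**Step 3: the sampling error.** Let $N_e=|\mathcal P_e^k(G)|$ and $N'_e=|\mathcal P_e^k(G^k)|$. Let $\Sigma$ and $\Sigma'$ be the sums of the votes over these two sets. By (4),
$$\xi_e\le\Big|1-\frac{N_e}m\Big|+\Big|1-\frac{N_e'}{\theta^km}\Big|+\Big|\frac1\ell\sum_iY_{L_i}-\frac{\Sigma'}{N'_e}\Big|+\Big|\frac{\Sigma'}{\theta^km}-\frac\Sigma m\Big|,$$
where the third term is omitted if $N'_e=0$. The first two terms have mean $o(1)$, by Lemma A.1 with $q=p$ and $q=\theta p$. The third has conditional mean at most $\ell^{-1/2}$, because votes are unit vectors.

For the fourth term, condition on $G$ and on the stages $j>k$. This fixes all votes and leaves $G^k$ a fresh subsample. The vector inside the norm is then centered. Its second moment is at most $(\theta^km)^{-2}$ times the conditional expected number of ordered pairs in $\mathcal P_e^k(G^k)$ that share a required edge. This bound has mean $o(1)$ by Lemma A.1.

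None of these bounds depends on whether $e\in\vec E$. Hence
$$\mathbb E\xi_e,\ \ \mathbb E[\xi_e\mid e\in\vec E]\ \le\ \ell^{-1/2}+o(1).\tag{7}$$

**Step 4: from edges to all pairs.** Let $\Omega$ record all the subgraphs $G^j$ and all sampled tuples, and put $G^0=\bigcup_jG^j$. Given $\Omega$, the pairs outside $G^0$ belong to $G$ independently, with probability
$$p_1=\frac{p(1-\theta)^{c-1}}{1-p+p(1-\theta)^{c-1}}=(1-o(1))p .$$
The vector $u$ is determined by $\Omega$ and the labels on $G^0$. Let $\mathcal U$ be the family of vectors obtained from all possible such labels. It is finite and depends only on $\Omega$. Let $N$ be the number of its restrictions to $\vec E$. We claim that
$$\mathbb E\log N=o(n^2p).\tag{8}$$
In (C) the labels lie in a finite net, so $\log N=O_\ell(|E(G^0)|)$, and (8) follows.

In (H), regard the entries of the labels on the oriented edges of $G^0$ as $s=2d^2|E(G^0)|$ variables. The inverse of a label is the label of the reversed edge. By downward induction on $k$, every sampled vote, and hence every $\Phi_e^k$, is the value of one word from a list of $O_\ell(1)$ words of length $O(1)$ in the labels. The list depends only on $\Omega$. The choice of word, and the value $u_e$, are determined by $O_\ell(1)$ equality tests between such words, and these tests also depend only on $\Omega$.

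Each test asks whether $d^2$ polynomials $P_i$ of degree $O(1)$ vanish at a point of $\mathbb F^s$. Equivalently, the single polynomial $\sum_iz^iP_i$ over the field $\mathbb F(z)$ vanishes there. By (T3), $N\le\binom{a+s}s$ with $a=O_\ell(|E|)$. For every $x>0$,
$$\log\binom{a+s}s\le xa+s\log(1+1/x).$$
Since $\mathbb Es=O(d^2\theta n^2p)=o(n^2p)$ and $x$ is arbitrary, (8) follows.

Now apply (T4), given $\Omega$, to the unordered pairs outside $G^0$, with entries $u_{ij}+u_{ji}$. The pairs in $G^0$ and the difference $p-p_1$ contribute $o(n^2p)$ in expectation. Cauchy–Schwarz and (8) give
$$\mathbb E\Big|\sum_{e\in\vec E}u_e-p\sum_eu_e\Big|=o(n^2p).$$
Together with (6) and (7), this proves (5).

**Step 5: fixing a root.** Set $\Phi^k_{ii}=I$. W.h.p., $Z_1$ is within $o(1)$ of the average of
$$\mathcal D^2\big(R_{ij}\Phi^1_{jv_2}\cdots\Phi^{c-1}_{v_{c-1}i},\,I\big)$$
over $(i,j)\in\vec E$ and $(v_2,\dots,v_{c-1})\in[n]^{c-2}$. Fix the choice of $v_2,\dots,v_{c-1}$ with the smallest average. Let $g_i=(\Phi^{c-1}_{v_{c-1}i})^{-1}$, and let $h_j$ be the product of the factors $\Phi^1,\dots,\Phi^{c-2}$. The left side of (3) is then at most $Z_1+o(1)$.

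Thus the excess is w.h.p. at most $Z_1-Z_c+O(1/\ell)+o(1)$. For large $\ell$, (5) and Markov's inequality show that it exceeds $\eta$ with probability at most $4c/(\eta\sqrt\ell)+o(1)$. Letting $\ell\to\infty$ proves (3).

In (H), (3) says that $R_{ij}=g_ih_j^{-1}$ on at least $2(\rho-o(1))|E|$ oriented edges. Assign to each node $i$ either $g_i$ or $h_i$ by a fair coin. Each of these oriented edges makes its underlying edge fit with probability at least $1/4$, and the two orientations use disjoint coin outcomes. The expected number of fitted edges is therefore at least $(\rho/2-o(1))|E|$. ∎

### A.3 Proofs of Theorems 3.2 and 3.1

Call a pair of random variables $(x,y)$ *$\epsilon$-mixing* if, for all functions $f,f'$ with values in a Euclidean space,
$$\big|\mathbb E\langle f(x),f'(y)\rangle-\langle\mathbb Ef(x),\mathbb Ef'(y)\rangle\big|\le\epsilon\big(\mathbb E|f(x)|^2\,\mathbb E|f'(y)|^2\big)^{1/2}.$$

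**Lemma A.2 (Mixing).** *If $\mu\ge\log n$, there is $\epsilon=o(1)$ such that w.h.p. the following hold for a uniform $L\in\mathcal C$.*

*(a) $(e_0,e_k)$ is $\epsilon$-mixing for $2\le k\le c-2$.*

*(b) For every node $v$, $(e_0,e_1)$ is $\epsilon$-mixing conditionally on $v_1=v$.*

*(c) $(v_0,v_1)$ is $\epsilon$-mixing.*

*(d) For every node $v$, $\sum_{u:\,uv\in E}|w_{uv}-\mu|\le\epsilon\mu\Delta$.*

**Lemma A.3 (Local estimate).** *There is a constant $C$ with the following property. Suppose that (a)–(c) hold, $0<t<1$, $\epsilon\le t^{11}$ and $\sigma:=\operatorname{Opt}(R)\le t^{11}$. Then*
$$(c/2-Ct)\sigma\le\operatorname{Inc}(R)\le(c+Ct)\sigma .$$

*Proof of Theorem 3.2.* Twisted solutions have consistent $c$-cycles. The triangle inequality along $L$ and Cauchy–Schwarz therefore give $\operatorname{Inc}\le c^2\operatorname{Opt}$.

We next show that small inconsistency forces small cost. By (d), the law of $e_0$ is within $o(1)$ of the uniform law on $\vec E$ in total variation. So Theorem 3.3 gives $g,h$ with
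$$\beta^2:=\mathbb E_L\mathcal D^2(R_{e_0},g_{v_0}h_{v_1}^{-1})\le\operatorname{Inc}(R)+o(1).$$
Reversing the edge shows that $h_{v_0}g_{v_1}^{-1}$ approximates $R_{e_0}$ equally well. With $J_i=h_i^{-1}g_i$, we obtain
$$\mathbb E_L\mathcal D^2(J_{v_0},J_{v_1}^{-1})\le4\beta^2 .$$
By (c) and (4), the same bound holds up to $\epsilon$ when $v_0$ and $v_1$ are independent. Hence some $J'\in\mathcal G$ satisfies $\mathbb E_L\mathcal D^2(J_{v_0},J')\le4\beta^2+\epsilon$. Since $g_ih_j^{-1}=g_iJ_jg_j^{-1}$,
$$\big(\mathbb E_L\mathcal D^2(R_{e_0},g_{v_0}J'g_{v_1}^{-1})\big)^{1/2}\le\beta':=3\beta+\sqrt\epsilon .$$
Multiplying along an edge and back, and then along $L$, gives
$$\mathcal D(J'^2,I)\le2\beta',\qquad\mathcal D(J'^c,I)\le c\beta'+\sqrt{\operatorname{Inc}(R)} .$$
In (H), bounds below $1$ force $J'^2=J'^c=I$. In (C), compactness shows that $J'$ is arbitrarily close to an exact solution of these equations once the bounds are small enough.

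Thus for each $t$ there is $\delta>0$ such that, w.h.p., $\operatorname{Inc}(R)\le\delta$ implies $\operatorname{Opt}(R)\le t^{11}$. Lemma A.3 now gives (2).

Finally take $\eta=1/2$. If $\operatorname{Inc}\le\delta$, then $\operatorname{Opt}\le\operatorname{Inc}$ by (2). Otherwise $\operatorname{Opt}\le2\le2\operatorname{Inc}/\delta$. This proves (1). ∎

*Proof of Theorem 3.1.* The first statement is the case $\operatorname{Inc}(R)=0$ of (1). By [4, Lemma 1.2], w.h.p. every edge lies in a $c$-cycle if $\mu\ge(1+\varepsilon)\frac c{c-1}\log n$, and some edge lies in none in the stated lower range.

In the lower range, put a nonidentity label on such an edge and $I$ elsewhere. All $c$-cycles are consistent. Since $np\ge2\log n$, w.h.p. $G$ remains connected and nonbipartite after any one edge is deleted. If the measurement were $g_iJg_j^{-1}$, an odd cycle avoiding that edge would give $J=I$. Connectivity would then make $g$ constant, a contradiction. ∎

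## B. Proofs of Auxiliary Results

### B.1 Proof of Lemma A.1

We use the following observation.

> $(\ast)$ Any $j\le c-2$ edges of a path of length $c-1$ touch at least $j$ of its interior nodes.

To see it, delete an unused edge, and map each chosen edge to its endpoint nearer the deleted edge. This map is injective.

Fix a tuple with $e_k=e$. By $(\ast)$, at most $O(n^{c-2-j})$ such tuples share exactly $j$ required edges with it, for $1\le j\le c-2$. Each is present with conditional probability $q^{k-j}$. Sharing $c-1$ edges means that $k=c-1$ and the tuples are equal. Therefore
$$\Lambda/(\mathbb EY)^2=O\big((nq)^{-1}+(n^{c-2}q^{c-1})^{-1}\big)=o(1).\qquad∎$$

### B.2 Proof of Lemma A.2

Throughout, $\mu\ge\log n$, so $\Delta\ge n^{1/(c-1)}$. For $1\le k\le c-2$, define matrices indexed by $\vec E$:
$$T_k(e,e')=\#\{L\in\mathcal C:e_0=e,\ e_k=e'\},\qquad\bar T_k(e,e')=p^{c-2}\,\#\{\text{tuples}:e_0=e,\ e_k=e'\}.$$

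**Lemma B.1.** $\mathbb E\|T_k-\bar T_k\|=o(\mu)$.

*Proof.* Choose uniformly random disjoint sets $V_0,\dots,V_{c-1}$ of size $\lfloor n/c\rfloor$. Every tuple lies in $V_0\times\dots\times V_{c-1}$ with the same probability, which is bounded below. By convexity, it suffices to fix these sets and count only such tuples.

The adjacency blocks $A_i$ on $V_i\times V_{i+1}$ are independent. Put $P=A_1\cdots A_{k-1}$, with $P=I$ if $k=1$, and $Q=A_{k+1}\cdots A_{c-1}$. Define
$$M\big((x,y),(z,w)\big)=P_{yz}Q_{wx}-\mathbb EP_{yz}\,\mathbb EQ_{wx}.$$
The matrix to be bounded is the submatrix of $M$ with rows selected by $A_0$ and columns selected by $A_k$. These selections are independent of $M$. The norm is always at most $n^c$, so events of probability $O(n^{-2c})$ may be ignored.

*Bounds on $M$.* We may assume that every factor of $P$ and $Q$ has row and column sums at most $\Delta$, and lies within $\Delta^{2/3}$ of its mean in norm. A product of $j$ consecutive factors then has row and column sums at most $\Delta^j$. By telescoping, it lies within $j\Delta^{j-1/3}$ of its mean.

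Its entries are at most $K_j\max(1,\Delta^{j+1/4}/n)$ for constants $K_j\ge1$. Indeed, given the first $j-1$ factors, an entry is a sum of independent variables bounded by $b=K_{j-1}\max(1,\Delta^{j+1/4}/n)$. Its mean is at most $\Delta^j/n\le b\Delta^{-1/4}$. By (T2) with $N=1$, it exceeds a large constant multiple of $b$ with probability at most $n^{-3c}$.

Up to a permutation of indices, $M=P\otimes Q^T-\mathbb EP\otimes\mathbb EQ^T$, and $P,Q$ have $c-2$ factors in total. Since $\Delta^{c-2}=\mu/p$, we conclude that:

- the absolute row and column sums of $M$ are at most $2\mu/p$;
- $\|M\|\le c\Delta^{-1/3}\mu/p$;
- the entries of $M$ are $O(\max(1,\mu/\sqrt\Delta))$, hence at most $K\mu/\log n$ in absolute value for a constant $K$.

*Selecting columns.* Let $M'$ consist of the selected columns. Apply (T2) to $M'M'^T$ with
$$b=\frac{2K\mu^2}{p\log n},\qquad\nu=\frac{c^2\mu^2}{p\Delta^{2/3}},\qquad t=\frac{\mu^2}{p\sqrt{\log n}} .$$
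This gives $\|M'\|^2\le t$ with probability $1-n^{-\omega(1)}$. Each absolute row sum of $M'$ has mean at most $2\mu$ and summands at most $K\mu/\log n$. By (T2), all these sums are at most $K'\mu$ with probability $1-O(n^{-2c})$, for a large constant $K'$.

*Selecting rows.* Let $M''$ consist of the selected rows of $M'$. Apply (T2) to $M''^TM''$ with
$$b=\frac{KK'\mu^2}{\log n},\qquad\nu=\frac{\mu^2}{\sqrt{\log n}},\qquad t=\frac{\mu^2}{\sqrt{\log\log n}} .$$
The failure probability is at most $n^2(e\nu/t)^{t/b}=n^{2-\Omega(\sqrt{\log\log n})}$. Otherwise $\|M''\|\le\sqrt t=o(\mu)$. ∎

Call an edge *poor* if it lies in fewer than $\mu/100$ cycles of length $c$.

**Lemma B.2.** *W.h.p., the union of two $c$-cycles that share an edge, or are equal, never contains two distinct poor edges.*

*Proof.* Fix such a union $H$ in the complete graph, and two distinct edges of $H$. Let $Y$ count the paths of length $c-1$ in $G$ that join the ends of either edge and have their interior outside $V(H)$. Then $Y$ is independent of the event $H\subseteq G$, and $\mathbb EY=(2-o(1))\mu$. By $(\ast)$, $\Lambda=(1+O(\mu/\Delta))\mathbb EY$.

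If $H\subseteq G$ and both edges are poor, then $Y\le0.011\,\mathbb EY$. By (T1), this has probability at most
$$\exp\big(-1.8\mu/(1+O(\mu/\Delta))\big).$$
By Lemma A.1, the expected number of such unions in $G$ is $O(\mathbb E\sum_ew_e^2)=O(n^2p\mu^2)$. If $\mu\le\log^2n$, this number is at most $n^{3/2+o(1)}$ and the probability is at most $n^{-1.8+o(1)}$. Otherwise the probability is $n^{-\omega(1)}$. A union bound finishes the proof. ∎

*Proof of Lemma A.2.* Suppose a pair has joint law proportional to a matrix $T$. Discard zero rows and columns, and let $\widehat T$ be $T$ with each entry divided by the square roots of its row sum and its column sum. The top singular value of $\widehat T$ is $1$ and corresponds to constant functions. Hence the pair is $\epsilon$-mixing if the second singular value is at most $\epsilon$. This holds whenever $\widehat T$ is within $\epsilon$ of a matrix of rank at most one.

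We work on the high probability event that $\|T_k-\bar T_k\|=o(\mu)$ and that the conclusions of Lemma B.2 and (T2) hold. The row and column sums of $T_k$ are the weights $w_e$.

For $k\ge2$, the entries of $\bar T_k$ equal a constant of order $\mu/(n\Delta)$, except for $O(\Delta)$ zeros in each row and column. So $T_k$ is within $o(\mu)$ of a constant matrix.

For $k=1$, the matrices split into blocks indexed by $v_1$. Each block of $\bar T_1$ has constant entries $(1+o(1))\mu/\Delta$, except for one zero in each row and column. So each block of $T_1$ is within $o(\mu)$ of a constant matrix. In both cases, all entries of $T_k$ are $o(\mu)$.

On edges that are not poor, normalization multiplies errors by at most $100/\mu$. After the poor rows and columns are set to zero, $\widehat T_k$ is therefore within $o(1)$ of rank at most one, blockwise if $k=1$.

It remains to bound the poor rows, the columns being symmetric. If $f$ is supported on poor edges, then
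$$\Big|\sum_{L\in\mathcal C}f(e_0)f'(e_k)\Big|^2\le\Big(\sum_ew_ef(e)^2\Big)\Big(\sum_{e'}f'(e')^2\sum_{e\text{ poor}}T_k(e,e')\Big).$$
By Lemma B.2, the innermost sum vanishes if $e'$ is poor. Otherwise it has at most two nonzero terms, from the two orientations of one edge. It is thus $o(w_{e'})$ uniformly, and the poor rows of $\widehat T_k$ have norm $o(1)$. This proves (a) and (b).

Apply the block of $T_1$ at $v$ to the all-ones vector. This gives $\sum_{u:\,uv\in E}(w_{uv}-\mu)^2=o(\mu^2\Delta)$ uniformly in $v$, and (d) follows by Cauchy–Schwarz.

By (d), the symmetric matrix $W=(w_{uv})$ has row sums $(1+o(1))\mu\Delta$, and $\|W-\mu A\|=o(\mu\Delta)$. By (T2), $W$ is within $o(\mu\Delta)$ of a constant matrix. This proves (c). ∎

### B.3 Proof of Lemma A.3

Let $(g,J)$ attain $\operatorname{Opt}(R)$. Replacing $R_{ij}$ by $g_i^{-1}R_{ij}g_j$, we may assume that all $g_i=I$. Put
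$$X_{ij}=J-R_{ij},\qquad a_{ij}=\mathcal D^2(R_{ij},J)=\tfrac12|X_{ij}|^2=\langle J,X_{ij}\rangle .$$
Then $X_{ji}=X_{ij}^*$ and $\mathbb E_La_{e_0}=\sigma$. Let $\bar X_v$ and $\bar a_v$ be the means of $X_{e_0}$ and $a_{e_0}$ given $v_0=v$.

**Optimality at a node.** We claim that, for a constant $K$,
$$|\bar X_v|^2\le\bar a_v,\qquad|\bar X_v|\le K\bar a_v.\tag{9}$$
Let $M_v=J-\bar X_v$, which is a weighted mean of the labels $R_{vu}$. Changing $g_v$ alone cannot lower the cost, so
$$\langle h,M_v\rangle\le\langle J,M_v\rangle=1-\bar a_v\qquad\text{for all }h\in\mathcal G .$$
Averaging over $h=R_{vu}$ gives $|M_v|^2\le1-\bar a_v$. Since $|M_v|^2=1-2\bar a_v+|\bar X_v|^2$, the first inequality follows.

In (H), the second inequality follows from $|X_{ij}|=\sqrt2\,a_{ij}$. In (C), $\mathcal G$ is a compact smooth submanifold and $J$ is a nearest point to $M_v$. So $\bar X_v$ is normal to $\mathcal G$ at $J$. The normal component of $J-h$ is $O(|J-h|^2)$, uniformly over $J,h\in\mathcal G$. Averaging these components proves (9).

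Let $U=\{v:\bar a_v>t^5\}$. Then $\mathbb P_L(v_0\in U)\le\sigma/t^5$, and (c) gives
$$\mathbb P_L(v_0,v_1\in U)\le\sigma^2/t^{10}+\epsilon\sigma/t^5\le2t\sigma.\tag{10}$$
Use the first bound of (9) on $U$ and the second outside $U$. By edge reversal, $a_{ij}\le2$ and (10),
$$\mathbb E_L|\bar X_{v_0}|^2\le K^2t^5\sigma+\tfrac12\mathbb E_L\big[a_{e_0}(1_{v_0\in U}+1_{v_1\in U})\big]\le\sigma/2+O(t\sigma).\tag{11}$$

**Expansion.** We expand
$$\operatorname{Inc}(R)=1-\mathbb E_L\,\tau\big((J-X_{e_0})\cdots(J-X_{e_{c-1}})\big)$$
by the number of factors $X$. The constant term cancels because $J^c=I$. Since $J^{c-1}=J$, the linear terms contribute $c\sigma$.

There are $c$ quadratic terms with adjacent edges. Since $J^{c-2}=I$, each has the same mean as
$$-\tau(X_{e_0}X_{e_1})=-\langle X_{v_1v_0},X_{v_1v_2}\rangle .$$
By (b), this mean is $-\mathbb E_L|\bar X_{v_0}|^2+O(\epsilon\sigma)$.

By (a) and (9), every other quadratic term has mean of absolute value at most
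$$|\mathbb E_LX_{e_0}|^2+2\epsilon\sigma\le K^2\sigma^2+2\epsilon\sigma=O(t\sigma).$$

By (4), each remaining term is $O(|X_{e_i}||X_{e_j}||X_{e_l}|)$ for three distinct indices. Let $B=\{e:|X_e|>t\}$ and $\phi=\mathbb P_L(e_0\in B)\le2\sigma/t^2$. If one of the three edges is outside $B$, the product is at most $t(|X_{e_i}|^2+|X_{e_j}|^2+|X_{e_l}|^2)$, which has mean $6t\sigma$. The product never exceeds $8$, so it remains to show that all three edges lie in $B$ with probability $O(t\sigma)$.

If $c\ge4$, two of the three edges are nonadjacent. By (a), the probability is at most $\phi^2+\epsilon\phi=O(t\sigma)$.

If $c=3$, then (10) handles the case that all nodes lie in $U$. For $v\notin U$ we have $\mathbb P_L(e_0\in B\mid v_0=v)\le2t^3$. By (b),
$$\mathbb P_L(e_0,e_1\in B,\ v_1\notin U)\le(2t^3+\epsilon)\phi=O(t\sigma),$$
and the other two nodes are symmetric.

Altogether,
$$\operatorname{Inc}(R)=c\sigma-c\,\mathbb E_L|\bar X_{v_0}|^2+O(t\sigma).$$
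The lemma follows from (11). ∎

### B.4 Proof of Proposition 3.4

**Part 1.** We work on the event of Lemma A.2. Under $\mathbb P_L$, each node has mass $(1+o(1))/n$ and each edge has mass $o(1/n)$.

Start from $R\equiv I$ and corrupt one edge that lies in a $c$-cycle. Then $\operatorname{Inc}=o(1)$, and $\operatorname{Inc}$ equals $c$ times the cost of the constant solution. So $\operatorname{Inc}\ge c\operatorname{Opt}>0$.

Next, keep $R=I$ away from a node $v$, and give the labels $R_{vu}$ distinct values. Exactly the cycles through $v$ are inconsistent. Thus $\operatorname{Inc}=(c+o(1))/n$ and $\operatorname{Opt}\le(2+o(1))/n$.

For an optimal $(g,J)$ we have $\mathbb P_L(g_{v_0}J=g_{v_1})=1-o(1)$. By (c), the same holds for independent nodes. Hence $J=I$, and $g$ takes one value on all but $o(n)$ nodes. Let $S$ consist of the other nodes together with $v$. By (c), the oriented edges leaving $S$ have mass $(1-o(1))|S|/n$. All of them are misfitted, except possibly those starting at $v$, so $|S|=O(1)$. At most $|S|$ edges at $v$ can be fitted. Therefore $\operatorname{Opt}=(2+o(1))/n$, and $\operatorname{Inc}/\operatorname{Opt}\to c/2$.

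For the remaining parts, suppose that all labels lie in a finite subgroup $\Gamma$. Write each $g\in SO(3)$ as $\gamma(g)r(g)$, where $\gamma(g)\in\Gamma$ and $r(g)$ is a fixed representative of $\Gamma g$. If $R_{ij}=g_ih_j^{-1}$, then $R_{ij}=\gamma(g_i)\gamma(h_j)^{-1}$. So it suffices to consider node values in $\Gamma$.

**Part 2.** Let $\Gamma$ be dihedral of order $2M$, consisting of a cyclic subgroup of order $M$ and a coset of $M$ half-turns. Label the edges independently and uniformly from this coset. Since $c$ is even, the mean of $\rho$ given $G$ is $1/M$.

A fixed $g\in\Gamma^n$ can fit only pairs whose values lie in different cosets. There are at most $n^2/4$ such pairs, and each is a fitted edge independently with probability $p/M$. Chernoff's inequality and a union bound over $\Gamma^n$ show that, with probability $1-o(1)$, no solution fits more than $(1+o(1))n^2p/(4M)$ edges. For almost every $G$, some labeling therefore has both required properties.

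**Part 3.** By Harris's inequality, an edge lies in no $c$-cycle with probability at least $(1-p^{c-1})^{n^{c-2}}=e^{-\mu-o(1)}$. Since $|E|$ is concentrated, with probability bounded away from zero there are $\Omega(n^2p)$ such edges.

Label these edges independently and uniformly from $\Gamma=\{I,J\}$, where $J$ is a half-turn, and label all other edges $I$. Then $\operatorname{Inc}=0$. A fixed $(g,h)\in\Gamma^{2n}$ misfits at least a third of the randomly labeled edges, except with probability $e^{-\Omega(n^2p)}$. There are only $4^n$ choices of $(g,h)$. So for some labeling, the left side of (3) is bounded away from zero. ∎
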